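# The Price of an Unannounced Deadline in Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer who must choose between two hypotheses before a stochastic deadline has two handicaps: time is short, and the observer does not know how short. We isolate the second by comparing the Bayes-optimal observer with one who is told the deadline when the trial begins. Fix a prior, a deadline penalty, and two distinct observation densities with common support. Over all deadline distributions and time costs that let the informed observer lose at most $\varepsilon$, the worst loss of the uninformed observer is of exact order $\varepsilon^{\kappa_*}$ as $\varepsilon\to0$. The exponent is found by equating a Rényi divergence with the Chernoff information. Linearly collapsing thresholds attain this order without knowledge of the deadline distribution, and suitable gamma deadlines force it. For nonlattice models that are symmetric, or whose two one-sided exponents differ, we also find the leading constant. For a Gaussian shift the exponent is $3/4$, while the best fixed thresholds attain only $12-8\sqrt2\approx0.686$.

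## 1 Introduction

When time is unlimited, the best way to decide between two alternatives is to accumulate evidence to a fixed threshold [1]. Frazier and Yu [2] added a random deadline that ends the trial without warning, and showed that the optimal thresholds collapse when the deadline has an increasing hazard rate. Later work treats reward rates [3], error constraints [4], horizons at which a last answer is still allowed [5], and deadlines that depend on the hypothesis [6, 7]. These papers characterize the best policy for a given horizon distribution. They leave open how much of the loss is caused by *uncertainty* about the deadline, which was a main motivation in [2]. If an observer who knew the deadline could be almost always right, how badly can the observer of [2] do?

We show that the answer is a power law, and we identify its exponent, the policies that achieve it, and the deadlines that force it. We also show that fixed thresholds have a strictly worse exponent, which bears on the debate over collapsing bounds [8].

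The comparison is a kind of prophet inequality. Those known for random horizons [9] concern the selection of a large reward by a prophet who also sees the rewards, whereas our informed observer sees no future data. The closest results on testing that we know are the following. Lalitha and Javidi [10] find the error exponents of tests that overrun one known time with exponentially small probability. Clerico et al. [11] obtain an exponent from a Rényi equation for one-sided tests with a given exponential discount. Here the horizon distribution is arbitrary, and the results go beyond exponents to exact orders and constants. Linear boundaries themselves go back to Anderson [12] and Lorden [13].

Sec. 2 contains the model and the proofs, and Sec. 3 works out the Gaussian and Bernoulli cases.

## 2 Decision-making with and without Notice of the Deadline

We use the model of [2]. The hypothesis $\theta\in\{0,1\}$ has prior probabilities $w_0,w_1>0$. Given $\theta=i$, the observations $x^1,x^2,\dots$ are i.i.d. with density $f_i$, and we write $\mathbb P_i$ for this conditional law. We assume that $f_0$ and $f_1$ define distinct, mutually absolutely continuous distributions. Let
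$$X_t=\sum_{j\le t}\log\frac{f_1(x^j)}{f_0(x^j)}.$$
The model is *nonlattice* if $X_1$ is not supported on an arithmetic progression. It is *symmetric* if the law of $X_1$ under $\mathbb P_1$ is that of $-X_1$ under $\mathbb P_0$.

The deadline $D\in\{1,2,\dots\}$ is independent of $\theta$ and of the observations. A policy consists of a stopping time $\sigma$ of the observations and a choice $\delta$ made at that time. With time cost $c\ge0$ and deadline penalty $d\ge1/2$, its loss is
$$L=\mathbb P(\delta\ne\theta,\ \sigma<D)+c\,\mathbb E\min(\sigma,D)+d\,\mathbb P(D\le\sigma).\tag{1}$$
Let $L^*$ be the infimum of (1), and let $L^\circ$ be the infimum when the policy may also depend on the value of $D$. The *price of an unannounced deadline* is
$$\Psi(\varepsilon)=\sup\{L^*:\ c\text{ and the law of }D\text{ are such that }L^\circ\le\varepsilon\}.$$
Throughout, $f_0,f_1,w_0,w_1,d$ are fixed. The letter $K$ denotes a positive constant that may change from line to line but never depends on $\varepsilon$, $c$ or the law of $D$. The symbol $\asymp$ means equality up to such constants, and $A=\log(1/\varepsilon)$.

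Let $R_t$ be the smallest error probability attainable from $t$ observations; it is nonincreasing in $t$. Then
$$\mathbb E R_{D-1}\le L^\circ\le\mathbb E[R_{D-1}+cD],\qquad L^\circ\ge\min(c,R_0).\tag{2}$$
Indeed, since $d\ge1/2$, an informed observer who reaches time $D-1$ does no worse by answering than by waiting. This gives the first bound, and always answering at $D-1$ gives the second. The third holds because a policy either answers at time $0$ or pays at least $c$. In particular,
$$L^\circ\le\varepsilon<R_0\quad\Longrightarrow\quad \mathbb ER_{D-1}\le\varepsilon\ \text{ and }\ c\le\varepsilon.\tag{3}$$

To define the exponent, put
$$\Lambda_1(s)=-\log\int f_1^sf_0^{1-s},\qquad\Lambda_0(s)=\Lambda_1(1-s).$$
These functions are continuous and strictly concave on $[0,1]$, smooth in its interior, and zero at both ends. Their common maximum $C$ is the Chernoff information [14], attained at $s_1$ and $s_0=1-s_1$ respectively. Since $\Lambda_i(s)/s$ strictly decreases, there is a unique $\kappa_i\in(s_i,1)$ with
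$$\Lambda_i(\kappa_i)=C\kappa_i.\tag{4}$$
Equivalently, the Rényi divergence of order $1-\kappa_i$ of $f_{1-i}$ from $f_i$ equals $C$. Concavity on $[s_i,1]$ gives $\kappa_i>1/(2-s_i)>1/2$. We set $\kappa_*=\min(\kappa_0,\kappa_1)$.

### 2.1 Change of Measure

The argument runs as follows. Lemma 1 collects local limit estimates. Lemma 2 gives a policy whose probability of still sampling at time $t$ is at most a fixed multiple of $R_t$, so that it performs well against all deadlines at once. Lemma 3 bends its thresholds to improve the constant. Lemma 4 bounds the loss of every policy from below, and Lemma 5 evaluates that bound.

Each estimate has a *side 1*, concerning false choices of $1$ and missed deadlines under $\theta=1$, and a *side 0* obtained by exchanging the labels. We treat side 1 and write $\Lambda=\Lambda_1$, $\kappa=\kappa_1$ and $\gamma=1-\kappa$.

Let $\mathbb Q_s$ make the observations i.i.d. with density $f_1^sf_0^{1-s}e^{\Lambda(s)}$. Put $\mathbb Q=\mathbb Q_\kappa$ and $Y_t=X_t+Ct$. By (4), on the first $t$ observations,
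$$\frac{d\mathbb P_0}{d\mathbb Q}=e^{-\kappa Y_t},\qquad\frac{d\mathbb P_1}{d\mathbb Q}=e^{\gamma Y_t-Ct}.\tag{5}$$
Under $\mathbb Q$, the walk $Y$ has increments of mean $m=C-\Lambda'(\kappa)$ and variance $v=-\Lambda''(\kappa)$. Note that $m>C$. Define
$$W=\min_{j\ge1}Y_j,\qquad W^n=\min_{1\le j\le n}Y_j,\qquad W^n_t=\min_{1\le j\le n}(Y_t-Y_{t-j})\quad(n\le t).$$
Then $W_t^n$ has the law of $W^n$. Since the drift is positive, $W$ is finite and $\mathbb Q(W>0)>0$. With $w^\pm=\max(\pm w,0)$, we define the positive constants
$$\alpha=\mathbb E_{\mathbb Q}\big[1-e^{-\kappa W^+}\big],\qquad\beta=\mathbb E_{\mathbb Q}\,e^{-\gamma W^-},\qquad B=\frac{w_0^{s_0}w_1^{s_1}}{s_0s_1\sqrt{2\pi|\Lambda''(s_1)|}},$$
$$U=\frac{w_0\alpha\sqrt\gamma}{m},\qquad V=\frac{d\,w_1\beta}{B\sqrt{2\pi v}},\qquad G_1=\frac{U^\gamma V^\kappa}{\kappa\gamma}.\tag{6}$$
Exchanging the labels defines $G_0$ and leaves $B$ unchanged.

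We use three classical facts about a random walk with increments of mean $m$ and variance $0<v<\infty$.

- Every unit interval contains $Y_t$ with probability at most $K/\sqrt{t+1}$ [15].
- In the nonlattice case, for each $\ell>0$ and uniformly in $x$ as $t\to\infty$ [16],
$$\sqrt{2\pi vt}\ \Pr(x\le Y_t<x+\ell)=\ell\,e^{-(x-mt)^2/2vt}+o(1).$$
- In the lattice case the same formula holds when $\ell$ is the maximal span [15].

Call a measurable $h(y,w)\ge0$ *admissible* if it is unimodal in $y$ and $h(y,w)\le Ke^{-|y|/K}$.

**Lemma 1.** *Let $h$ be admissible.*

*(a) $\mathbb E_{\mathbb Q}h(Y_t-a,w)\le K/\sqrt{t+1}$ for all $t,a,w$.*

*(b) In the nonlattice case, for fixed $n$ and uniformly in $a$ as $t\to\infty$,*
$$\sqrt{2\pi vt}\ \mathbb E_{\mathbb Q}h(Y_t-a,W_t^n)=e^{-(a-mt)^2/2vt}\ \mathbb E_{\mathbb Q}\!\int h(y,W^n)\,dy+o(1).$$
*In the lattice case the integral is replaced by $\ell\sum_{j\in\mathbb Z}h(y_0+j\ell,W^n)$, where $y_0$ depends on $t$ and $a$.*

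*(c) $R_t\asymp e^{-Ct}/\sqrt{t+1}$. In the nonlattice case $R_t\sim Be^{-Ct}/\sqrt t$.*

*Proof.* Summing the first fact over unit intervals gives (a). If $h$ does not depend on $w$, then (b) follows from the other two facts, with approximation by step functions in the nonlattice case and with the first fact controlling the tails. In general, condition on the last $n$ increments and apply this to $Y_{t-n}$. Fixed shifts of $a$ and $t$ change the Gaussian factor by $o(1)$ uniformly, and (a) justifies dominated convergence.

Part (c) is the estimate of Bahadur and Rao [17]. We have
$$R_t=e^{-Ct}\,\mathbb E_{\mathbb Q_{s_1}}\min\big(w_0e^{-s_1X_t},\,w_1e^{s_0X_t}\big),$$
and $X$ has mean zero under $\mathbb Q_{s_1}$. Apply the preceding argument to $X$ with $a=0$. The function inside the expectation is positive, has integral $w_0^{s_0}w_1^{s_1}/(s_0s_1)$, and has lattice sums bounded below uniformly in the offset. $\square$

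**Lemma 2.** *Consider the policy that stops as soon as*
$$|X_t|\ge A-Ct\tag{7}$$
*and chooses $1$ if $X_t\ge0$ and $0$ otherwise. If $L^\circ\le\varepsilon<R_0$, its loss is at most $K\varepsilon^{\kappa_*}$.*

*Proof.* Choosing $1$ requires $Y_\sigma\ge A$, so (5) gives $\mathbb P_0(\delta=1)\le e^{-\kappa A}=\varepsilon^\kappa$. The event $\sigma>t$ requires $Y_t<A$, so by (5) and Lemma 1(a, c),
$$\mathbb P_1(\sigma>t)\le e^{\gamma A-Ct}\,\mathbb E_{\mathbb Q}\big[e^{\gamma(Y_t-A)};\,Y_t<A\big]\le Ke^{\gamma A}R_t .$$
For any policy, (3) gives
$$\mathbb P_1(D\le\sigma)=\sum_{t\ge0}\mathbb P(D=t+1)\,\mathbb P_1(\sigma>t)\le\varepsilon\,\sup_t\frac{\mathbb P_1(\sigma>t)}{R_t}.\tag{8}$$
Here this is at most $K\varepsilon^{1-\gamma}=K\varepsilon^\kappa$. Side 0 is the same. Finally $\sigma\le A/C+1$ and $c\le\varepsilon$, so the time cost is $O(\varepsilon A)$. $\square$

Under $\mathbb Q$, the walk reaches $A$ within $O(\sqrt A)$ steps of $t_*=A/m$. The ratio in (8) is largest at the center of this window, so the threshold can be raised elsewhere at no cost. We analyze the resulting curved boundary by looking backward from the crossing time, as in nonlinear renewal theory [18].

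**Lemma 3.** *In the nonlattice case, $\Psi(\varepsilon)\le(1+o(1))(G_0\varepsilon^{\kappa_0}+G_1\varepsilon^{\kappa_1})$ as $\varepsilon\to0$.*

*Proof.* Fix $J>0$ and put
$$b=\log\frac UV,\qquad q_t=\frac{(A-mt)^2}{2vt},\qquad a_t=A+b+\frac{\min(q_t,J)}\gamma,$$
with $q_0=\infty$. Let $\sigma_1$ be the first time that $Y_t\ge a_t$, and define $\sigma_0$ by exchanging the labels. Stop at $\sigma=\min(\sigma_0,\sigma_1)$ and choose an $i$ with $\sigma=\sigma_i$. Since $\sigma=O(A)$, the time cost is again negligible.

Fix $n$ and $\eta>0$. As a function of real $t\ge1$, $\min(q_t,J)$ has slope $O(t^{-1/2})$, uniformly in $A$. Also $a_t-A$ is bounded. Hence, for large $A$ and uniformly in $t\ge\sqrt A$,
$$\max_{j\le n}|a_t-a_{t-j}|\le\eta,\qquad e^{-(a_t-mt)^2/2vt}=e^{-q_t}+o(1).$$
For such $t$ write $y=Y_t-a_t$ and $w=W_t^n$. If $\sigma_1\ge t$, then $Y_{t-j}<a_t+\eta$ for $1\le j\le n$, which says that $y<w+\eta$.

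*Missed deadlines.* If $\sigma_1>t$ then also $y<0$, so $y\le\eta-w^-$. Apply (5) and Lemma 1(b, c) with $h=e^{\gamma y}\mathbf 1\{y\le\eta-w^-\}$. Uniformly in $t\ge\sqrt A$,
$$\frac{\mathbb P_1(\sigma>t)}{R_t}\le e^{\gamma(A+b)}\left[e^{\min(q_t,J)-q_t}\ \frac{e^{\gamma\eta}\,\mathbb E_{\mathbb Q}e^{-\gamma(W^n)^-}}{\gamma B\sqrt{2\pi v}}+o(1)\right].$$
For $t<\sqrt A$ the ratio is at most $1/R_t=e^{O(\sqrt A)}=o(e^{\gamma A})$. Use (8), and let $n\to\infty$ and $\eta\to0$ after $A\to\infty$. Uniformly over deadlines satisfying (3), we obtain
$$d\,w_1\mathbb P_1(D\le\sigma)\le\varepsilon^\kappa\big(Ve^{\gamma b}/\gamma+o(1)\big).$$

*Errors.* By (5), the times with $q_t>J$ contribute at most $e^{-\kappa(A+b+J/\gamma)}$ in total to $\mathbb P_0(\sigma_1<\infty)$. The remaining times lie within $O(\sqrt A)$ of $t_*$. For these, apply Lemma 1(b) with $h=e^{-\kappa y}\mathbf 1\{0\le y\le w+\eta\}$. Since $1+\kappa/\gamma=1/\gamma$,
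$$\mathbb P_0(\sigma_1=t)\le\frac{e^{-\kappa(A+b)}}{\sqrt{2\pi vt}}\left[\frac{e^{-q_t/\gamma}}{\kappa}\,\mathbb E_{\mathbb Q}\big[1-e^{-\kappa(W^n+\eta)^+}\big]+o(1)\right].$$
The sum of $(2\pi vt)^{-1/2}e^{-q_t/\gamma}$ over these times is a Riemann sum whose limit is at most
$$\int(2\pi v)^{-1/2}e^{-m^2z^2/2\gamma v}\,dz=\sqrt\gamma/m.$$
Letting $n\to\infty$ and $\eta\to0$ as before,
$$w_0\mathbb P_0(\delta=1)\le\varepsilon^\kappa e^{-\kappa b}\big(U/\kappa+e^{-\kappa J/\gamma}+o(1)\big).$$
Our choice of $b$ gives $Ue^{-\kappa b}/\kappa+Ve^{\gamma b}/\gamma=G_1$. Add side 0 and let $J\to\infty$. $\square$

For the lower bound we rewrite the cost of an error as a stream of payments made after stopping. At each time the policy then pays either for having stopped or for not having stopped, so it pays at least the smaller amount. Representing a payoff through a running maximum is an idea of Darling, Liggett and Taylor [19] and of Bank and El Karoui [20]. Let
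$$M_t=\max_{0\le j\le t}Y_j,\qquad\lambda=\frac{w_0\alpha}\beta,\qquad r_t=d\,w_1e^{-Ct}\,\mathbb P(D=t+1).$$
For an integer $T$, define
$$S_1=\sum_{t=0}^T\mathbb E_{\mathbb Q}\big[e^{\gamma Y_t}\min(r_t,\ \lambda e^{-M_t})\big],\tag{9}$$
and define $S_0$ by exchanging the labels, with the same $T$.

**Lemma 4.** *If $\xi=\mathbb P(D\le T+1)$, then $L^*\ge\dfrac{1-\xi}{1+d\xi}\,(S_0+S_1)$.*

*Proof.* We first show that
$$\sum_{t\ge0}\mathbb E_{\mathbb Q}\,e^{\gamma Y_t-M_t}=\beta/\alpha.\tag{10}$$
Extend $Y$ to a two-sided walk with $Y_0=0$, and let $\bar M_t=\sup_{-\infty<j\le t}Y_j$. This is finite and tends to $-\infty$ as $t\to-\infty$. The variable $\bar M_{-1}$ has the law of $-W$, and $\bar M_0=\bar M_{-1}^+$. Therefore $e^{\kappa\bar M_0}-e^{\kappa\bar M_{-1}}$ has mean $\alpha$. It is independent of $(Y_t)_{t\ge0}$, and wherever it is nonzero we have $\bar M_t=M_t$ for $t\ge0$. Hence
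$$\begin{aligned}\alpha\,\mathbb E_{\mathbb Q}e^{\gamma Y_t-M_t}&=\mathbb E_{\mathbb Q}\big[(e^{\kappa\bar M_0}-e^{\kappa\bar M_{-1}})\,e^{\gamma Y_t-\bar M_t}\big]\\&=\mathbb E_{\mathbb Q}\big[(e^{\kappa\bar M_{-t}}-e^{\kappa\bar M_{-t-1}})\,e^{-\bar M_0}\big].\end{aligned}$$
The second equality shifts time by $t$. This is allowed because $\kappa+\gamma=1$, so the integrand depends only on the increments. Summing over $t$ telescopes to $\mathbb E_{\mathbb Q}e^{-\gamma\bar M_0}=\beta$, which proves (10).

Now take any policy. By (10), the strong Markov property, and $M_t\ge\max_{\sigma\le j\le t}Y_j$, we have on $\{\sigma<\infty\}$
$$\lambda\,\mathbb E_{\mathbb Q}\Big[\sum_{t\ge\sigma}e^{\gamma Y_t-M_t}\,\Big|\,x^1,\dots,x^\sigma\Big]\le w_0e^{-\kappa Y_\sigma}.\tag{11}$$
Split the $t$-th expectation in (9) over three events and use (5).

- On $\{\sigma>t\}$, bound the minimum by $r_t$. The total is at most $d\,w_1\mathbb P_1(D\le\sigma)$.
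- On $\{\sigma\le t,\ \delta=1\}$, bound it by $\lambda e^{-M_t}$. By (11), the total is at most $w_0\mathbb P_0(\sigma\le T,\delta=1)$.
- On $\{\sigma\le t,\ \delta=0\}$, bound it by $r_t$. The total is at most $d\,\xi\,w_1\mathbb P_1(\sigma\le T,\delta=0)$.

Adding side 0,
$$S_0+S_1\le d\,\mathbb P(D\le\sigma)+(1+d\xi)\,\mathbb P(\sigma\le T,\ \delta\ne\theta).$$
Since $D$ is independent of the rest, $(1-\xi)\,\mathbb P(\sigma\le T,\delta\ne\theta)\le\mathbb P(\sigma<D,\delta\ne\theta)$. Comparing with (1) completes the proof. $\square$

From now on let $T=\lfloor t_*+t_*^{2/3}\rfloor$ and $z_t=(t-t_*)/\sqrt{t_*}$. Let $g_*$ be the centered normal density with variance $\gamma v/m^2$.

**Lemma 5.** *Let $g$ be positive and continuous. Consider deadlines indexed by $\varepsilon\to0$ such that $\mathbb ER_{D-1}=O(\varepsilon)$ and, uniformly for bounded $z_t$,*
$$\mathbb P(D=t+1)\ge(1-o(1))\,\varepsilon\,e^{Ct}g(z_t).\tag{12}$$
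*Then $\xi\to0$ and $\liminf S_1/\varepsilon^\kappa>0$. If the model is nonlattice and $g=g_*/B$, then $\liminf S_1/\varepsilon^\kappa\ge G_1$.*

*Proof.* We have $\xi\le\mathbb ER_{D-1}/R_T\le\varepsilon^{1-C/m+o(1)}$, which tends to zero because $m>C$.

Fix $Z$ and keep only the terms of (9) with $|z_t|\le Z$. By (12) we may lower $r_t$ to $r=(1-o(1))\,d\,w_1\varepsilon g(z_t)$. Put
$$a=\log(\lambda/r)=A+O(1),\qquad h(y,w)=e^{\gamma y}\min\big(1,e^{-y-w^-}\big).$$
This $h$ is admissible, and $\int h(y,w)\,dy=e^{-\gamma w^-}/(\kappa\gamma)$. Since $M_t=Y_t+(W_t^t)^-$, the $t$-th term becomes
$$r^\kappa\lambda^\gamma\ \mathbb E_{\mathbb Q}\,h(Y_t-a,W_t^t).$$

We next replace $W_t^t$ by $W_t^n$. Their negative parts differ only if $Y_t<Y_{t-j}$ for some $j\in(n,t]$, and always $h(y,w)\le h(y,0)$. Conditioning on the last $j$ increments and using Lemma 1(a), the expectation changes by at most
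$$\sum_{n<j\le t}\frac{K\,\mathbb Q(Y_j<0)}{\sqrt{t-j+1}}\le\frac K{\sqrt t}\sum_{j>n}\sqrt{j+1}\ \mathbb Q(Y_j<0).$$
The last sum tends to zero as $n\to\infty$. Indeed $\mathbb Q(Y_j<0)\le(\mathbb E_{\mathbb Q}e^{-\kappa Y_1/2})^j$, and the base is less than $1$ by (5) and Jensen's inequality.

In the nonlattice case, apply Lemma 1(b), pass to the limit in the Riemann sum, and then let $n,Z\to\infty$. This gives
$$\liminf\frac{S_1}{\varepsilon^\kappa}\ge\frac{(d\,w_1)^\kappa\lambda^\gamma\beta}{\kappa\gamma}\int g(z)^\kappa\,\frac{e^{-m^2z^2/2v}}{\sqrt{2\pi v}}\,dz.$$
For $g=g_*/B$ the integral equals $(B\sqrt{2\pi v})^{-\kappa}(\sqrt\gamma/m)^\gamma$, and the right side is $G_1$.

In the lattice case, the sum in Lemma 1(b) is at least $\ell e^{-\ell}$ whenever $W^n\ge0$. This event has probability at least $\mathbb Q(W>0)>0$ for every $n$. Taking $n$ large gives a positive lower limit. $\square$

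We can now combine the upper and lower bounds.

**Theorem.** *As $\varepsilon\to0$:*

*(i) $\Psi(\varepsilon)\asymp\varepsilon^{\kappa_*}$, and the linear thresholds (7) achieve this order. In particular, $L^*\le K(L^\circ)^{\kappa_*}$ for every time cost and every deadline distribution.*

*(ii) If the model is nonlattice, then*
$$(1-o(1))\max_iG_i\varepsilon^{\kappa_i}\le\Psi(\varepsilon)\le(1+o(1))\sum_iG_i\varepsilon^{\kappa_i}.$$
*If in addition the model is symmetric or $\kappa_0\ne\kappa_1$, then*
$$\Psi(\varepsilon)\sim G_0\varepsilon^{\kappa_0}+G_1\varepsilon^{\kappa_1}.$$

*Both parts remain true if $\Psi$ is restricted, as in [2], to $c>0$ and deadlines with nondecreasing hazard rate.*

*Proof.* The upper bounds are Lemmas 2 and 3. The inequality in (i) extends to $L^\circ\ge R_0$ because $L^*\le R_0$.

For the lower bounds we construct a deadline. Let $\psi(z)=m^2z^2/(2\gamma v)$ for $z\le A^{1/4}$, continued along its tangent line for larger $z$. For $t\ge0$ put
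$$\omega_t=\varepsilon\,e^{Ct}\,g_*(0)\,e^{-\psi(z_t)}/B.$$
The sequence $\log\omega_t$ is concave, with increments at least $C-O(A^{-1/4})$. Thus $\sum_t\omega_t=\infty$ for small $\varepsilon$, while $\sum_{t\le T}\omega_t\le K\varepsilon e^{CT}\to0$. Set $\mathbb P(D=t+1)=\omega_t$ for $t=0,1,\dots$ until the total mass reaches one, reducing the last weight as necessary. This distribution is bounded and log-concave, so its hazard rate is nondecreasing. It satisfies (12) with $g=g_*/B$.

Now $\mathbb ER_{D-1}\le\sum_t\omega_tR_t$. The terms with $t<t_*/2$ contribute $o(\varepsilon)$, since $\psi(z_t)\ge A/K$ there. In the nonlattice case, Lemma 1(c) shows that the others contribute
$$(1+o(1))\,\varepsilon\sum_{t\ge t_*/2}\frac{g_*(0)e^{-\psi(z_t)}}{\sqrt t}=(1+o(1))\,\varepsilon.$$
Here the Riemann sum converges to $\int g_*=1$ by dominated convergence, because $\psi(z)\ge|z|-K$ for large $A$. In the lattice case the same calculation gives $O(\varepsilon)$. By (2), a small enough $c>0$ then gives $L^\circ\le(1+o(1))\varepsilon$ in the first case and $L^\circ\le K\varepsilon$ in the second.

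Lemmas 4 and 5 give $L^*\ge\varepsilon^{\kappa_1}/K$, and $L^*\ge(1-o(1))G_1\varepsilon^{\kappa_1}$ in the nonlattice case. Rescaling $\varepsilon$ and repeating the construction for side 0 proves (i) and the first display in (ii).

If $\kappa_0\ne\kappa_1$, the maximum and the sum are asymptotically equal. If the model is symmetric, the two sides have the same $\kappa$, $m$ and $v$. Lemma 5 then applies to both sides with the same deadline and the same $T$, and Lemma 4 adds their contributions. $\square$

The deadline in this proof was built for the purpose. The gamma deadlines of [2] already force the same order, provided their rate is chosen correctly.

**Proposition 1.** *Label the hypotheses so that $\kappa_1=\kappa_*$, and let $\rho>0$ solve*
$$(\rho+C)\log(1+C/\rho)=m.\tag{13}$$
*Let $c=0$ and $D=\lceil\Gamma\rceil$, where $\Gamma$ is gamma with rate $\rho$ and shape $k$. As $k\to\infty$, $L^\circ\to0$ and $L^*\asymp(L^\circ)^{\kappa_*}$.*

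*Proof.* The left side of (13) decreases from $\infty$ to $C<m$, so $\rho$ exists. Put $\varepsilon=k^{-1/2}(1+C/\rho)^{-k}$. The density of $\Gamma$ is $\varepsilon e^{Cx}\sqrt k\,\phi_k(x)$, where $\phi_k$ is the gamma density with shape $k$ and rate $\rho+C$.

By (13), $t_*=k/(\rho+C)+O(\log k)$, which is the mean of $\phi_k$ up to $o(\sqrt k)$. Stirling's formula therefore gives (12), with $g$ a positive multiple of a normal density. By (2) and Lemma 1(c),
$$L^\circ\le K\,\mathbb E\big[e^{-C\Gamma}\Gamma^{-1/2}\big]=K\varepsilon\sqrt k\int x^{-1/2}\phi_k(x)\,dx=O(\varepsilon).$$
Lemmas 4 and 5 give $L^*\ge(L^\circ)^{\kappa_*}/K$, and the Theorem gives the reverse bound. $\square$

Finally, we show that the collapse of the thresholds is necessary. Define $\Psi^{\rm fix}$ like $\Psi$, but allow the uninformed observer only policies that stop when $X_t$ leaves a fixed interval $(-b_0,b_1)$ and choose according to the side of exit. The interval may depend on $c$ and on the law of $D$.

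**Proposition 2.** *Let $\nu_i=\max_{0\le s\le1}\dfrac{\Lambda_i(s)}{C(2-s)}$ and $\nu_*=\min(\nu_0,\nu_1)$. Then $\nu_*<\kappa_*$, and $\Psi^{\rm fix}(\varepsilon)=\varepsilon^{\nu_*+o(1)}$ as $\varepsilon\to0$.*

*Proof.* Write $\nu=\nu_1$, let $u\in(0,1)$ attain the maximum, and put $y=\Lambda(u)/C=(2-u)\nu\le1$. If $u\ge\kappa$, then $\nu<y\le\kappa$. If $u<\kappa$, strict concavity on $[u,1]$ gives $\kappa>y(1-\kappa)/(1-u)$, so $\kappa>y/(1-u+y)\ge\nu$. The same holds on side 0, so $\nu_*<\kappa_*$.

For the upper bound take $b_i=\nu_iA$. Then $\mathbb P_0(\delta=1)\le e^{-b_1}=\varepsilon^\nu$, and
$$\mathbb P_1(\sigma>t)\le\mathbb P_1(X_t<b_1)\le e^{(1-u)b_1-\Lambda(u)t}.$$
For $0<y'<y$, Lemma 1(c) gives $e^{-\Lambda(u)t}\le KR_t^{y'}$. By Jensen's inequality and (3), $\mathbb P_1(D\le\sigma)\le K\varepsilon^{y'-(1-u)\nu}$, and the exponent tends to $\nu$ as $y'\to y$. The tail bounds for the two sides also give $\mathbb E\sigma=O(A)$, so the time cost is negligible.

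For the lower bound take $c=0$ and $D=N+1$, where $N$ is least with $R_N\le\varepsilon$. Then $CN\sim A$. We may assume $b_0,b_1>0$, since stopping at time $0$ costs at least $R_0$.

Under $\mathbb Q_s$, the walk $X$ has drift $\mu_s=-\Lambda'(s)$, which increases strictly with $s$. The first-order condition for $u$ reads $\mu_u=C\nu$. Choose $s'\in(u,1)$ and $\eta>0$ with $\mu_{s'}>\mu_u+2\eta$. For $s\in\{u,s'\}$, let $E_s$ be the event that $X_t\ge0$ and $|X_t-\mu_st|\le\eta N$ for all $t\le N$. The drift is positive, so by the strong law $\mathbb Q_s(E_s)$ is bounded away from zero for large $N$.

If $b_1>(\mu_u+\eta)N$, the deadline is missed on $E_u$, and
$$\mathbb P_1(E_u)\ge\mathbb Q_u(E_u)\,e^{(1-u)(\mu_u-\eta)N-\Lambda(u)N}\ge e^{-(C\nu+\eta)N}/K.$$
Otherwise, on $E_{s'}$ the policy chooses $1$ by time $N$, with $0<X_\sigma\le b_1+2\eta N+\mu_{s'}$. Changing measure at $\sigma$ gives
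$$\mathbb P_0(\sigma\le N,\ \delta=1)\ge e^{-(C\nu+3\eta+\Lambda(s'))N}/K.$$
Let $\eta\to0$ and then $s'\to1$. Uniformly in the thresholds, the loss is at least $\varepsilon^{\nu_1+o(1)}$. Side 0 gives $\varepsilon^{\nu_0+o(1)}$. $\square$

## 3 Worked examples

Suppose the observations are normal with unit variance and means $\pm\mu$. Then $C=\mu^2/2$ and $\Lambda(s)=4Cs(1-s)$. For every $\mu>0$,
$$\kappa_*=\tfrac34,\qquad\nu_*=12-8\sqrt2,\qquad m=3C,\qquad v=8C.$$
The linear thresholds meet at time $A/C$, and the critical window is centered one third of the way there. The least favorable deadline falls by time $T$ with probability only $\varepsilon^{2/3+o(1)}$, yet these rare early deadlines produce the whole lower bound. The gamma rate given by (13) is $\rho\approx0.063\,C$.

With equal priors, the Theorem reads
$$\Psi(\varepsilon)\sim H(\mu)\,(d\varepsilon)^{3/4},\qquad H(\mu)=\frac{32}3\Big(\frac\alpha{12C}\Big)^{1/4}\Big(\frac\beta4\Big)^{3/4}.$$
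The constant simplifies for weak signals. Since $W$ has the law of $Y_1-(W')^-$ for an independent copy $W'$, and $\mathbb E_{\mathbb Q}e^{\gamma Y_1}=e^C$, we have
$$\mathbb E_{\mathbb Q}W^+=m,\qquad\mathbb E_{\mathbb Q}e^{\gamma W^+}-1=(e^C-1)\beta.$$
Also $W^+\le Y_1^+$, so values of $W^+$ above any fixed positive level contribute $o(C)$ to these expressions as $\mu\to0$. Linearizing gives $\alpha\sim\kappa m=9C/4$ and $\beta\to\gamma m/C=3/4$. Hence $H(\mu)\to2$, and the asymptotic price approaches $2(d\varepsilon)^{3/4}$.

Now suppose the observations are Bernoulli with success probabilities $q<1/2$ and $1-q$. With $\zeta=\frac12\log\frac{1-q}q$, equation (4) becomes
$$\log\cosh\big((2\kappa-1)\zeta\big)=(1-\kappa)\log\cosh\zeta .$$
The exponent tends to $3/4$ as $q\to1/2$ and to $2/3$ as $q\to0$. For the value $q=.45$ used in [2], it is about $0.7499$. This model is lattice, so part (i) of the Theorem and both Propositions apply, but part (ii) does not.

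## 4 Discussion

We have separated the cost of a deadline from the cost of not knowing it. In the worst case, an unannounced deadline removes the fraction $1-\kappa_*$ of the informed observer's loss exponent. This fraction is always less than one half, and it is one quarter for Gaussian evidence.

The policy that secures this guarantee needs little information. Its initial height is set by the target loss, and its rate of collapse is the Chernoff information, which depends on the stimulus alone. Knowing the entire deadline distribution and solving the dynamic program of [2] improves the worst case by at most a constant factor. Giving up the collapse, by contrast, costs a power of $\varepsilon$. This provides a normative argument for linear urgency signals that does not require a subject to learn the deadline distribution.

When $c=0$, a warning one step before the deadline is enough to attain $L^\circ$. Our comparison is then between two familiar experimental designs, one with a response signal and one with an unsignaled deadline. For an ideal observer, the error rate in the first design bounds the rates of error and timeout in the second.

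The results have limits. They concern worst cases at small loss, so a particular deadline may cost much less, and the low-accuracy simulations of [2] lie outside this regime. For lattice models we have determined the order of $\Psi$ but not a leading constant. For asymmetric nonlattice models whose two exponents happen to coincide, we have determined $\Psi$ asymptotically only within a factor of two.
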